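# The Prophet Constant of a Markov Chain

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When requests are generated by a Markov chain, the gap between the best online algorithm and the offline optimum can be arbitrarily large. Earlier work gives sufficient conditions for a small gap. We ask how large the gap is for a *given* chain, in the worst case over the value distributions at its states.

For every finite chain whose walk eventually terminates, we give an exact, efficiently computable formula for the single-unit ratio. The same number is the exact ratio for online matching and XOS auctions, and a similar formula determines the $k$-unit ratio within an additive 1.

For an irreducible aperiodic chain started from stationarity, a simple $k$-unit algorithm loses at most a $4\sqrt{t_{\rm rev}/k}$ fraction of the offline optimum at every horizon. Here $t_{\rm rev}$ is the mixing time of the *time-reversed* chain. Capacity $k\gg t_{\rm rev}$ is necessary for a vanishing loss over all horizons if the distributions may depend on time. For lazy reversible chains, the critical capacity has order $t_{\rm rev}$ even if they may not.

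## 1 INTRODUCTION

In online resource allocation, a seller with limited supply must accept or reject each request before seeing the later ones. The usual benchmark is a *prophet* who sees all requests in advance. For independent requests, the prophet earns at most twice as much as the seller with one unit, and the ratio tends to 1 as the supply grows.

Jia et al. [2023] proposed a model of a changing market in which each request is drawn from a distribution attached to the current state of a Markov chain. They showed that both classical guarantees fail in general. They restored the first by letting the seller choose the starting state, and the second by assuming a horizon much longer than the hitting time.

A seller, however, faces one particular market, and its chain may meet neither assumption. This suggests the following question.

> Given the chain and its starting distribution, what is the best prophet inequality that holds for all value distributions? How much supply makes foresight nearly worthless?

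### 1.1 Our Results

In Section 4 we answer the first question for *killed* chains, whose walk terminates almost surely. These include every fixed-horizon chain if the distributions may depend on time as well as on the state.

Fix a target state $y$ and follow the conditional probability of a later visit to $y$. Divide the expected peak of this forecast by the prior probability of visiting $y$. Let $\Lambda_1$ be the largest such quotient over all $y$. Then

$$\text{the worst-case single-unit ratio is exactly } 1+\Lambda_1 .$$

An analogous parameter $\Lambda_k$ places the $k$-unit ratio in $[\Lambda_k,1+\Lambda_k]$ (Theorem 3). The constant $1+\Lambda_1$ remains exact for matching and XOS auctions with any number of items (Theorem 4).

For a fixed horizon $T$, time-independent distributions and a stationary start, these parameters determine the ratio up to an absolute factor. For walks on finite groups with step probabilities bounded below, the single-unit answer is an entropy (Theorem 6). On a $d$-dimensional torus of side at least $\sqrt T$, the ratio for the lazy simple random walk is

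$$\Theta(1)\ \ (d=1),\qquad \Theta(\log\log T)\ \ (d=2),\qquad \Theta(\log T)\ \ (\text{fixed } d\ge3).$$

In Section 5 we turn to the second question, for irreducible aperiodic chains with a stationary start. Fast mixing does not help: chains that mix in two steps can have unbounded ratio at any fixed capacity. The relevant parameter is the mixing time $t_{\rm rev}$ of the reversed chain.

We obtain a $1-4\sqrt{t_{\rm rev}/k}$ fraction of the prophet's reward for every horizon and any number of states. The bound extends to many resources (Theorem 8). Theorem 9 shows that the scale $t_{\rm rev}$ is necessary chain by chain. This holds for all such chains with time-dependent distributions, and for lazy reversible chains with time-independent ones. We identify the critical capacity, but not the exact rate of convergence above it.

### 1.2 Related Work

The ratio 2 for independent values is due to Krengel, Sucheston and Garling [Krengel and Sucheston 1977]. We use the price-plus-surplus bound of Samuel-Cahn [1984] and Dynkin's [1963] view of stopping values as superharmonic functions. Our extremal instance adapts the "long shots" of Hill and Kertz [1981]. Testing an $L^1$ maximal inequality on point masses is a familiar idea in analysis; see Soria and Tradacete [2016].

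Under dependence, known bounds typically concern a class of processes. Alijani et al. [2020] obtain the tight ratio $2-1/\mu$ for i.i.d. values and a horizon with monotone hazard rate and mean $\mu$. Livanos et al. [2024] bound the ratio in terms of the weighted degree of a Markov random field, a parameter that is infinite for the sparse chains considered here. AmaniHamedani et al. [2026] study mixtures of hidden worlds. We are not aware of an earlier formula for an arbitrary given chain.

Theorem 4 extends the independent-arrival guarantees of Feldman et al. [2015] for XOS buyers and of Correa et al. [2022] for small bundles. It borrows the fixed-point approach of the latter. Its state-dependent prices resemble those of Jiang [2023], whose guarantee for Markovian arrivals is against the best *online* policy.

For $k$ units and independent requests, Alaei [2014] obtained loss $O(1/\sqrt k)$. Our algorithm in Section 5 is that of Dinev and Weinberg [2024], as is the idea of analyzing it backwards in time. We add the correction term that makes their argument work for Markov chains, and the converses. Our condition is incomparable with that of Jia et al. [2023], which allows smaller capacities but needs a long horizon.

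## 2 PRELIMINARIES

### 2.1 Markov Chains

Let $N$ be a finite set of states and $M(x,y)$ the probability of moving from $x$ to $y$. The walk $X_1,X_2,\dots$ starts from $X_1\sim\alpha$. We write $\alpha(f)=\sum_x\alpha(x)f(x)$ and discard states that are never visited.

**Killed chains.** In a killed chain the rows of $M$ sum to at most 1, the missing mass is the probability of termination, and the walk terminates almost surely. All functions of $X_t$ are zero after termination. Let $G=\sum_{t\ge0}M^t$, and put

$$h_y(x)=\Pr[\text{the walk visits }y\mid X_1=x],\qquad g_y=Mh_y .$$

Thus $g_y(x)$ is the probability of a strictly later visit, and $g_y=h_y$ away from $y$. We use the standard identities

$$G(x,y)=h_y(x)G(y,y),\qquad G(y,y)=\frac1{1-g_y(y)}.$$

**Ergodic chains.** An irreducible stochastic matrix $M$ has a stationary distribution $\pi$ and a reversal $\widetilde M(y,x)=\pi(x)M(x,y)/\pi(y)$. For aperiodic $M$, let

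$$\Delta(j)=\max_y\|\widetilde M^j(y,\cdot)-\pi\|_{TV},\qquad t_{\rm rev}=\min\{j\ge1:\Delta(j)\le 1/4\}.$$

Submultiplicativity [Levin and Peres 2017, Chapter 4] gives

$$\Delta(j)\le 2^{-\lfloor j/t_{\rm rev}\rfloor}.\tag{1}$$

The chain is *reversible* if $\widetilde M=M$, and *lazy* if $M(x,x)\ge1/2$ for all $x$.

### 2.2 Online Resource Allocation

Each state $x$ has a known, finitely supported distribution $F_x$ of nonnegative values. Given the walk, the values $v_t\sim F_{X_t}$ are independent. The algorithm observes $X_t$ and $v_t$, decides at once, and may accept at most $k$ requests.

Let $\mathsf{online}$ be the optimal expected reward. Let $\mathsf{prophet}=\mathbf E\,\mathrm{top}_k(v_t)$, where $\mathrm{top}_k$ is the sum of the $k$ largest terms of a sequence. The *prophet constant* of a killed chain is

$$\kappa_k(M,\alpha)=\sup_F\ \frac{\mathsf{prophet}}{\mathsf{online}}.$$

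We compare it with

$$\Lambda_k(M,\alpha)=\max_{y\in N}\ \frac{\mathbf E\,\mathrm{top}_k\big(g_y(X_t)\big)}{k\,\alpha(h_y)} .$$

For an irreducible chain run for exactly $T$ steps from $\pi$, we write $\kappa_k^T$ for the corresponding supremum. We write $\bar\kappa_k^T\ge\kappa_k^T$ when the distributions may also depend on time. The latter is the prophet constant of the killed chain $(X_t,t)$ on $N\times[T]$.

## 3 OPTIMAL ONLINE ALGORITHM

Fix a killed chain. Let $u_j(x)$ be the optimal online reward from state $x$ with $j$ units, before the value at $x$ is seen. Put $u_0=\mu_0=0$, and for $j\ge1$ define the price and the expected surplus

$$p_j=M(u_j-u_{j-1}),\qquad \mu_j(x)=\mathbf E_{v\sim F_x}\big(v-p_j(x)\big)^+ .$$

The Bellman equation reads $u_j=Mu_j+\mu_j$. Hence $u_j=G\mu_j$.

**Claim 1.** *There is a function $\mu\ge0$ with $p_k=MG\mu$ and $k\,\alpha(G\mu)\le\mathsf{online}$.*

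*Proof.* For a finite horizon, $u_j(x)$ is nondecreasing and concave in $j$ [Jia et al. 2023, Claim 1 and Remark 1]. This passes to the limit because values are bounded and the expected lifetime is finite. So $p_j$ is nonincreasing in $j$, and $\mu=\mu_k-\mu_{k-1}$ is nonnegative. By concavity, $G\mu=u_k-u_{k-1}\le u_k/k$. □

Prices of this form are nonnegative combinations of the forecasts $g_y$. This reduces an arbitrary instance to single target states.

**Claim 2.** *If $\mu\ge0$ and $p=MG\mu$, then $\mathbf E\,\mathrm{top}_k(p(X_t))\le k\Lambda_k\,\alpha(G\mu)$.*

*Proof.* Let $c_y=G(y,y)\mu(y)\ge0$. Then $G\mu=\sum_yc_yh_y$ and $p=\sum_yc_yg_y$. Since $\mathrm{top}_k$ is subadditive and positively homogeneous,

$$\mathbf E\,\mathrm{top}_k(p(X_t))\le\sum_yc_y\,\mathbf E\,\mathrm{top}_k(g_y(X_t))\le k\Lambda_k\sum_yc_y\,\alpha(h_y).\qquad\square$$

## 4 PROPHET INEQUALITY

**Theorem 3.** *For every finite killed chain and every starting distribution,*

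$$\kappa_1=1+\Lambda_1,\qquad\text{and}\qquad\Lambda_k\le\kappa_k\le1+\Lambda_k\ \text{ for all }k.$$

*Proof.* On every realization,

$$\mathrm{top}_k(v_t)\le\sum_t\big(v_t-p_k(X_t)\big)^++\mathrm{top}_k\big(p_k(X_t)\big).$$

The first term has expectation $\alpha(G\mu_k)=\mathsf{online}$. By Claims 1 and 2, the second has expectation at most $\Lambda_k\cdot\mathsf{online}$. This proves the upper bounds.

For the lower bounds, fix $y$. First give each state $x$ the deterministic value $g_y(x)$. A unit used at a stopping time $\sigma$ earns, in expectation, the probability that $y$ is visited after $\sigma$. Hence $\mathsf{online}\le k\,\alpha(h_y)$, and maximizing over $y$ gives $\kappa_k\ge\Lambda_k$.

For $k=1$, add a long shot. At each visit to $y$, increase the value by $(1-g_y(y))/\varepsilon$ with probability $\varepsilon$. The value at any state $x$ is now at least $g_y(x)=Mh_y(x)$ and has mean $h_y(x)$. Thus $h_y$ solves the Bellman equation $u=\mathbf E\max(v,Mu)$. Any two solutions satisfy $|u-u'|\le M|u-u'|$, and $M^t\to0$, so the solution is unique. Therefore $\mathsf{online}=\alpha(h_y)$.

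Let $J$ be the number of visits to $y$. The prophet takes a long shot if one occurs, so

$$\mathsf{prophet}\ge\mathbf E\Big[(1-\varepsilon)^J\max_tg_y(X_t)+\frac{1-(1-\varepsilon)^J}{\varepsilon}\big(1-g_y(y)\big)\Big].$$

We have $(1-g_y(y))\,\mathbf EJ=\alpha(h_y)$. By dominated convergence, the right side tends to $\mathbf E\max_tg_y(X_t)+\alpha(h_y)$ as $\varepsilon\to0$. Maximizing over $y$ gives $\kappa_1\ge1+\Lambda_1$. □

**Remark 1.** The expectation $\mathbf E\max_tg_y(X_t)$ is the integral over $\lambda\ge0$ of the probability of hitting $\{g_y>\lambda\}$. So $\kappa_1$ can be computed by solving $O(|N|^2)$ linear systems.

**Examples.**

- *Random horizon.* Take a path $1\to2\to\dots\to n$ with $n\ge2$, started at 1 and killed after state $i<n$ with probability $\eta_i<1$. Let $S_i$ be the probability of reaching $i$. The target $y\ge2$ gives the quotient $1+\sum_{i\le y-2}S_{i+1}(1/S_{i+1}-1/S_i)$. Hence
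$$\kappa_1=2+\eta_1+\dots+\eta_{n-2}.$$
With $\eta_i=0$ this is the classical constant 2. With $\eta_i=1-\varepsilon$ it is the exact constant for the first counter-example chain of Jia et al., with absorption read as termination.
- *Geometric horizon.* A single state with survival probability $q$ has $\kappa_1=1+q$, in agreement with Alijani et al. [2020].

### 4.1 Multi-resource case

Now there are $m$ items. A *plan* is a family of pairwise disjoint nonempty bundles $e$, each with at most $L$ items and a value $a_e\ge0$. A request type $\theta$ is a finite menu of plans, closed under taking subfamilies. Serving a plan uses its items and earns $\sum_ea_e$. Each $F_x$ is a finitely supported distribution of types.

The case $L=1$ is that of XOS buyers and includes weighted bipartite matching. Integer capacities are modeled by treating each unit as an item.

**Theorem 4.** *For every finite killed chain, there are item prices depending only on the current state whose expected welfare is at least $\mathsf{prophet}/(1+L\Lambda_1)$. For $L=1$ and every $m\ge1$, the worst-case ratio is exactly $1+\Lambda_1$.*

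*Proof.* For a price vector $p\ge0$, let $U(\theta,p)$ be the largest utility $\sum_e(a_e-p(e))$ of a plan in $\theta$, where $p(e)=\sum_{i\in e}p_i$. Associate with each maximizing plan a vector $b$, with $b_i=a_e-p(e)\ge0$ for $i\in e$ and $b_i=0$ for unused items. Let $B(\theta,p)$ be the convex hull of these vectors. Every $b\in B(\theta,p)$ has two properties:

1. $\sum_ib_i\le L\,U(\theta,p)$.
2. For every set $R$ of items, some plan avoiding $R$ has utility at least $U(\theta,p)-\sum_{i\in R}b_i$.

For the second, delete the bundles that meet $R$. Both inequalities pass to convex combinations.

Let $a_{\max}$ be the largest bundle value. Given $\mu\in[0,a_{\max}]^{[m]\times N}$, set $p_i=MG\mu_i$. The correspondence

$$\mu\ \mapsto\ \prod_{x\in N}\ \sum_\theta F_x(\theta)\,B(\theta,p(x))$$

maps this cube into itself. It has nonempty convex values, and its graph is closed because menus are finite. By Kakutani's theorem there are $\mu$ and vectors $b(\theta,x)\in B(\theta,p(x))$ with $\mu_i(x)=\mathbf E_{\theta\sim F_x}b_i(\theta,x)$.

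Post the prices $p(X_t)$ and let each request buy its best available plan. Let $W=\mathbf E\sum_tU(\theta_t,p(X_t))$, and let $\sigma_i$ be the time at which item $i$ is sold. Given $X_t$, the type $\theta_t$ is independent of earlier sales. By property 2 and the Markov property, the expected total utility is at least

$$W-\sum_i\mathbf E\sum_{t>\sigma_i}\mu_i(X_t)=W-\sum_i\mathbf E\big[p_i(X_{\sigma_i});\ \sigma_i<\infty\big].$$

The subtracted term is the expected revenue, so the expected welfare is at least $W$.

The prophet uses each item at most once. By Claim 2 and property 1,

$$\mathsf{prophet}\le W+\sum_i\mathbf E\max_tp_i(X_t)\le W+\Lambda_1\sum_i\alpha(G\mu_i)\le(1+L\Lambda_1)W .$$

For $L=1$, the instance of Theorem 3 on one item gives the matching lower bound. □

### 4.2 Stationary walks

We now consider a fixed horizon and time-independent distributions.

**Lemma 5.** *Let $M$ be irreducible, $T\ge2$ and $q=1-1/T$. For every $k$, the constants $\kappa_k^T$ and $\kappa_k(qM,\pi)$ are within a factor 5 of each other.*

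*Proof.* Fix $F$. For either player, let $V_T$ and $V_q$ be the optimal rewards in the two models. The killed walk is the original walk with an independent lifetime. It reaches step $T$ with probability $q^{T-1}\ge1/e$, so $V_q\ge V_T/e$.

Conversely, cut time into blocks of length $T$. Block $j\ge0$ is reached with probability $q^{jT}\le e^{-j}$, and then starts from $\pi$. The expected reward in a block that is reached is at most $V_T$. For the online player, this holds because the earlier history can be simulated privately given the block's first state. So $V_q\le\frac e{e-1}V_T$. Finally, $e^2/(e-1)<5$. □

**Theorem 6.** *Consider an irreducible random walk on a finite group with identity $o$, whose nonzero step probabilities are at least $\delta$. For $T\ge2$ and $q=1-1/T$, let*

$$\nu=\frac1T\sum_{t\ge0}q^tM^t(o,\cdot),\qquad I=\sum_z\nu(z)\ln\frac{\nu(o)}{\nu(z)} .$$

*Then $\frac15(1+\delta I/2)\le\kappa_1^T\le5(2+I)$.*

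Here $\nu$ is the law of the walk at a geometric time. Its largest atom is at $o$, so $I$ is its Shannon entropy minus its min-entropy.

*Proof.* Work in the killed chain $(qM,\pi)$, fix $y$, and write $h=h_y$. Start from $x$. For $h(x)<\lambda\le1$, let $\sigma$ be the first time at which $h(X_t)\ge\lambda$. The walk cannot visit $y$ before $\sigma$, so

$$h(x)=\mathbf E_x[h(X_\sigma);\ \sigma<\infty].$$

One step multiplies $h$ by at most $2/\delta$, because $h\ge qMh$. Thus $\lambda\le h(X_\sigma)\le2\lambda/\delta$, and $\Pr_x[\sigma<\infty]$ lies between $\delta h(x)/(2\lambda)$ and $h(x)/\lambda$. Integrating over $\lambda$ gives

$$\frac\delta2\,h(x)\ln\frac1{h(x)}\ \le\ \mathbf E_x\max_th(X_t)-h(x)\ \le\ h(x)\ln\frac1{h(x)}.$$

Now $\pi$ is uniform and $h(x)=G(x,y)/G(y,y)=\nu(x^{-1}y)/\nu(o)$. Averaging over $x$ yields

$$1+\frac{\delta I}2\le\frac{\mathbf E\max_th(X_t)}{\pi(h)}\le1+I.$$

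We also have $\max_tg_y(X_t)\le\max_th(X_t)\le\max_tg_y(X_t)+\mathbf 1[y\text{ is visited}]$. Hence $1+\delta I/2\le1+\Lambda_1\le2+I$. Apply Theorem 3 and Lemma 5. □

**Corollary 7.** *Fix $d$ and let $n^2\ge T\ge3$. For the stationary lazy simple random walk on $\mathbb Z_n^d$, the constant $\kappa_1^T$ is $\Theta(1)$ if $d=1$, $\Theta(\log\log T)$ if $d=2$, and $\Theta(\log T)$ if $d\ge3$.*

*Proof.* We use the standard estimate

$$\max_zM^t(o,z)=M^t(o,o)=\Theta\big((t+1)^{-d/2}+n^{-d}\big).$$

It shows that $T\nu(o)$ has order $\sqrt T$, $\ln T$ and $1$ in the three cases.

The Shannon entropy of $\nu$ is $\frac d2\ln T+O(1)$. For the upper bound, each coordinate is the image of an integer variable with variance at most $T$. For the lower bound, condition on the geometric number $\tau$ of steps. The conditional entropy is at least $\frac d2\mathbf E\ln\min(\tau+1,T)-O(1)=\frac d2\ln T-O(1)$.

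Therefore $I=(\frac d2-1)\ln T+\ln(T\nu(o))+O(1)$, and Theorem 6 applies. □

## 5 MULTI-UNIT SETTING

Theorem 3 does not say when the ratio is close to 1. One might expect that it suffices for the capacity to exceed the mixing time. This is false.

**Counter-Example.** The *winning streak* chain [Levin and Peres 2017] on $\{0,\dots,n\}$ moves from $i$ to $0$ or to $\min(i+1,n)$ with equal probability. Its mixing time is at most 2, and $\pi(i)=2^{-i-1}$ for $i<n$. Let $n$ be even, take $T=n$, and give state $i$ the value $2^i$.

The process $2^{X_t}-t/2$ is a supermartingale, and $\mathbf E\,2^{X_1}=n/2+1$. So $\mathsf{online}\le k(n+1)$. Each state $i\in[n/2,n-1]$ is visited at most twice, and hence is visited with probability at least $n2^{-i-2}$. Thus

$$\mathsf{prophet}\ge\sum_i2^{i-1}\Pr[i\text{ is visited}]\ge n^2/16,$$

and $\kappa_k^T=\Omega(n/k)$.

This chain forgets its start quickly, but a high state reveals a long stretch of the past. Indeed, its reversal descends deterministically from $n-1$ to $0$, so $t_{\rm rev}\ge n$. For any $T$-step Markov chain with any start, we measure this effect by

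$$D=\max_{t,\,y}\ \sum_{r<t}\big\|\mathrm{law}(X_r\mid X_t=y)-\mathrm{law}(X_r)\big\|_{TV},$$

where the maximum is over pairs with $\Pr[X_t=y]>0$.

We state the upper bound for the multi-resource model of Jia et al. A type has a value and a cost vector in $[0,1]^m$, and resource $i$ has capacity $C_i$. The distributions may depend on time.

**Theorem 8.** *Suppose each request uses at most $L$ resources and every capacity is at least $k$. Then an online algorithm earns at least*

$$\Big(1-\sqrt{8L(D+1)/k}\Big)\cdot\mathsf{prophet}.$$

*For an irreducible aperiodic chain started from $\pi$, this is at least $\big(1-4\sqrt{L\,t_{\rm rev}/k}\big)\cdot\mathsf{prophet}$.*

*Proof.* Let $B=\sqrt{2L(D+1)k}$. We may assume $B<k$, since otherwise the claim is vacuous.

Choose acceptance probabilities $z_t(x,\theta)$ that maximize expected value subject to meeting each capacity in expectation. This ex-ante relaxation has value at least $\mathsf{prophet}$. Declare request $t$ *active* with probability $(1-B/k)\,z_t(X_t,\theta_t)$, using a fresh coin.

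For a fixed resource $i$, let $a_t\in[0,1]$ be the cost of request $t$ if it is active, and zero otherwise. Put $A_t=\sum_{r\le t}\mathbf Ea_r$. The algorithm is:

- Serve an active request $t$ unless this would raise the total use of some resource above that resource's bound $A_t+B$.

The algorithm is feasible because $A_T+B\le(1-B/k)C_i+B\le C_i$.

Fix $t$ and $i$, and let $R_r=\sum_{l=r}^{t-1}(a_l-\mathbf Ea_l)$ for $1\le r\le t$. Suppose resource $i$ blocks request $t$. Its use before step $r$ was at most $A_{r-1}+B$, so $\sum_{l=r}^ta_l>A_t-A_{r-1}$. Its use before step 1 was zero, so $\sum_{l=1}^ta_l>A_t+B$. Blocking therefore implies the event

$$\mathcal B=\{R_r>-1\text{ for all }r\le t,\ \text{ and }R_1>B-1\}.$$

Condition on $X_t=y$ and reveal the pairs $(X_r,a_r)$ in the order $r=t-1,\dots,1$. By the Markov property, the Doob martingale of $R_1$ is

$$Z_r=R_r+\psi_r(X_r),\qquad\psi_r(x)=\sum_{l<r}\big(\mathbf E[a_l\mid X_r=x]-\mathbf Ea_l\big).$$

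Given the walk, the mean of $a_l$ is a $[0,1]$-valued function of $X_l$. Hence $|\psi_r|\le D$.

Stop at the first index $\sigma$, in this order, with $R_\sigma\le-1$, or at $\sigma=1$ if there is none. Each increment of $R$ is at least $-1$, so $Z_\sigma\ge-2-D$. On $\mathcal B$ we have $Z_\sigma=R_1>B-1$. Optional stopping gives

$$D\ge\psi_t(y)=\mathbf E[Z_\sigma\mid X_t=y]\ge-(D+2)+B\cdot\Pr[\mathcal B\mid X_t=y].$$

So $\Pr[\mathcal B\mid X_t=y]\le2(D+1)/B$.

Given $X_t$, the event $\mathcal B$ is independent of the type and the coin at time $t$. A resource that the request does not use cannot block it. Thus an active request of any type is blocked with probability at most $2L(D+1)/B=B/k$. The algorithm earns at least $(1-B/k)^2\ge1-2B/k$ times the ex-ante value, as claimed.

In the stationary case, $X_{t-j}$ given $X_t=y$ has law $\widetilde M^j(y,\cdot)$. By (1), $D+1\le\sum_{j\ge0}2^{-\lfloor j/t_{\rm rev}\rfloor}=2t_{\rm rev}$. □

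The converse concerns one resource with unit costs.

**Theorem 9.** *Let $M$ be irreducible and aperiodic, started from $\pi$.*

*(a) For every $k$, $\ \sup_T\bar\kappa_k^T\ge1+\min(k,t_{\rm rev}-1)/(4k)$.*

*(b) There are absolute constants $\varepsilon_0,t_0>0$ such that, if $M$ is lazy and reversible with $t_{\rm rev}\ge t_0$, then $\kappa_K^T\ge1+\varepsilon_0$ for some capacity $K\ge t_{\rm rev}$ and some horizon $T$.*

*Proof.* Part (b) is proved in Appendix A. For (a), let $j=\min(k,t_{\rm rev}-1)$ and assume $j\ge1$. Choose $y$ with $\|\widetilde M^j(y,\cdot)-\pi\|_{TV}>1/4$. The same inequality holds at all smaller lags, since the distance is nonincreasing.

In the chain $(X_t,t)$, take the target $(y,T)$. Its forecast at time $t<T$, divided by its prior probability, is

$$f_t=\frac{M^{T-t}(X_t,y)}{\pi(y)}=\frac{\widetilde M^{T-t}(y,X_t)}{\pi(X_t)}.$$

As $T\to\infty$, the terms $f_1,\dots,f_k$ tend to 1 uniformly. For $1\le i\le j$,

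$$\mathbf E\max(1,f_{T-i})=1+\|\widetilde M^i(y,\cdot)-\pi\|_{TV}>5/4 .$$

For $T>2k$ we have $\mathrm{top}_k(f_t)\ge\sum_{i\le j}\max(f_i,f_{T-i})+\sum_{j<i\le k}f_i$. Hence $\liminf_{T\to\infty}\Lambda_k\ge1+j/(4k)$, and Theorem 3 applies. □

**Remark 2.** Take any sequence of irreducible aperiodic chains and capacities $k\to\infty$. By Theorems 8 and 9(a),

$$\sup_T\bar\kappa_k^T\to1\quad\Longleftrightarrow\quad k/t_{\rm rev}\to\infty .$$

Now take lazy reversible chains with $t_{\rm rev}\ge t_0$, and fix $\varepsilon\in(0,\varepsilon_0)$. By Theorems 8 and 9(b), the least capacity from which $\sup_T\kappa_k^T$ stays below $1+\varepsilon$ is $\Theta_\varepsilon(t_{\rm rev})$.

## A PROOF OF THEOREM 9(b)

Write $t=t_{\rm rev}$. All constants below are absolute. The instance has valuable requests on a set $A$ and rare filler requests elsewhere. Near the deadline, an online algorithm must either risk wasting capacity or risk missing a burst of visits to $A$.

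**A set with long bursts.** Let $\tau_B$ be the number of transitions needed to hit $B$, and let

$$H=\max\{\mathbf E_x\tau_B:\ x\in N,\ \pi(B)\ge1/4\}.$$

For lazy reversible chains, $H\ge ct$ with an absolute $c>0$ [Peres and Sousi 2015, Theorem 1.1; see also Oliveira 2012].

Put $Z(x,A)=\sum_{j\ge0}(M^j(x,A)-\pi(A))$ and $Z^*=\max_{x,A}Z(x,A)$. Taking complements shows that $|Z|\le Z^*$.

Let $x,B$ attain $H$. Since $H\le j+H\Pr_x[\tau_B>j]$, we have $M^j(x,B^c)-\pi(B^c)\ge7/8-3/4=1/8$ for $j\le H/8$. Summing these $n=\lfloor H/8\rfloor+1$ terms gives

$$H/64\le Z(x,B^c)-\sum_{x'}M^n(x,x')Z(x',B^c)\le2Z^*.$$

So we can fix $y$ and $A$ with $Z(y,A)\ge\gamma t$, for a constant $\gamma\in(0,1]$.

Choose an integer $C\ge1$ with $C2^{-C}\le\gamma/8$, and set

$$\ell=Ct,\qquad\rho=\frac\gamma{8C},\qquad w=\lfloor\gamma t/4\rfloor,\qquad t_0=4/\gamma .$$

Then $w\ge1$, and by (1),

$$\ell\Delta(\ell)\le\gamma t/8,\qquad\sum_{j\ge\ell}\Delta(j)\le\gamma t/4,\qquad\rho\ell=\gamma t/8.\tag{2}$$

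Also $\gamma t\le Z(y,A)\le\ell\pi(A^c)+\gamma t/4$, so $\pi(A^c)\ge\rho$.

**The instance.** Let $\phi_j(x)=M^j(x,y)/\pi(y)=M^j(y,x)/\pi(x)$, and define

$$\phi=\frac1w\sum_{j=0}^{w-1}\phi_j,\qquad b=\frac1w\sum_{j=0}^{w+\ell-1}\phi_j .$$

Then $\pi(\phi)=1$ and $\pi(b)=1+\ell/w=O(1)$. Moreover, $M^j\phi\le b$ for $0\le j\le\ell$.

A state $x\in A$ has value $1+b(x)$. Any other state produces a *filler* of value 1 with probability $\rho/\pi(A^c)$, and value 0 otherwise. For a large constant integer $R>C$, let

$$T=Rt,\qquad K=\lceil(\pi(A)+\rho/2)T\rceil .$$

If $R\ge2/\rho$, then $t\le K\le T$.

We may assume that neither player accepts a zero value. Define a player's *shortfall* by

$$S=(\text{unused capacity})+\sum_{r:\ X_r\in A,\ r\text{ rejected}}b(X_r).$$

The player's expected reward is $U-\mathbf ES$, where $U=K+T\pi(b\mathbf 1_A)=O(Rt)$.

**The online shortfall.** Call the last $\ell$ steps the *window*, and let $Y$ count the visits to $A$ in it. Let $z$ be the smaller of $\ell$ and the capacity left after step $T-\ell$. Each remaining unit goes to a visit to $A$, goes to a filler, or is unused. Hence

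$$\mathbf Ez\le\ell\pi(A)+\rho\ell+\mathbf E[\text{unused capacity}].\tag{3}$$

Let $Q$ be the probability measure with density $\phi(X_T)$. On the history through step $r$, including the algorithm's decisions, its density is $M^{T-r}\phi(X_r)$. In the window this is at most $b(X_r)$. The algorithm rejects at least $Y-z$ visits to $A$ in the window, so

$$\mathbf E_QY-\mathbf E_Qz\le\mathbf E\sum_{r:\ X_r\in A,\ r\text{ rejected}}b(X_r).\tag{4}$$

Since $z\in[0,\ell]$ is determined by step $T-\ell$,

$$\mathbf E_Qz-\mathbf Ez\le\ell\,\pi\big((M^\ell\phi-1)^+\big)\le\ell\Delta(\ell).\tag{5}$$

Finally, by (2),

$$\mathbf E_QY=\frac1w\sum_{i=0}^{w-1}\ \sum_{j=i}^{i+\ell-1}M^j(y,A)\ \ge\ \ell\pi(A)+Z(y,A)-w-\frac{\gamma t}4\ \ge\ \ell\pi(A)+\frac{\gamma t}2 .\tag{6}$$

Combining (2)–(6), every online algorithm has $\mathbf ES\ge\gamma t/4$.

**The prophet's shortfall.** Over the whole horizon, let $Y_A$ count the visits to $A$ and $Y_+$ the positive values. Their stationary rates are $\pi(A)$ and $\pi(A)+\rho$. If $Y_A\le K\le Y_+$, the prophet has $S=0$. In every case, $S\le K+\sum_rb(X_r)$.

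Consider either count along a walk of at most $T$ steps from an arbitrary start. By (1), its mean is within $2t$ of its stationary mean. Reveal the walk and its values $t$ steps at a time. The resulting Doob martingale has at most $R$ increments. Each is at most $5t$ in absolute value: $t$ for the revealed block and $4t$ for the expected remainder. By Azuma's inequality, the count deviates from its mean by more than $\rho T/8$ with probability at most $2e^{-\rho^2R/3200}$.

Now condition on $X_r=x$. By reversibility, the steps before $r$, read backwards, and the steps from $r$ onward form two such walks. For large $R$ we have $\rho T/4+4t\le\rho T/2-1$. So $Y_A\le K\le Y_+$ fails with conditional probability at most $8e^{-\rho^2R/3200}$, uniformly in $r$ and $x$. The prophet therefore has

$$\mathbf ES\le\big(K+T\pi(b)\big)\cdot8e^{-\rho^2R/3200}\le\gamma t/8$$

once $R$ is a sufficiently large constant.

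Thus $\mathsf{prophet}-\mathsf{online}\ge\gamma t/8$, while $\mathsf{online}\le U=O(t)$. This proves the theorem. □
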